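\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{exa}[thm]{Example}
\numberwithin{equation}{section}
\newcommand{\M}{\mathcal{M}}
\allowdisplaybreaks

\begin{document}

\title{Sharp bounds for virtuous smoothing of every order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Virtuous smoothing replaces an increasing concave function $f$, on an interval $[0,\delta]$, by a homogeneous cubic. Lee and Skipper (for certain root functions) and then Xu, Lee and Skipper (for all root functions, and more) proved that the result is a lower bound on $f$ at least as tight as the shift of $f$ having the same derivative at $0$. We determine the margin by which it is tighter, for the cubic and for the analogous $C^k$ smoothing of every order $k$. We give (i) a necessary and sufficient condition for the smoothing to be a lower bound for all $\delta$; (ii) the best possible pointwise and average bounds on its error relative to that of the shift, over the natural classes of multiply monotone functions; (iii) a proof that it is the greatest member of a large family of competitors, which orders the smoothings by $k$; and (iv) for $f(w)=w^p$, $0<p<1$, a proof that the worst-case error of the cubic is within a factor $1+0.256\,p$ of the least error of \emph{any} function that vanishes at $0$ and has the same Lipschitz constant. The exact constant in (iv) is identified for every $k$ and is always below $0.364$, whereas the factor for the shift is $1/(1-p)$.
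\end{abstract}

\section*{Introduction}

Global solvers for mixed-integer non-linear programs pass many subproblems to local solvers, and those expect two continuous derivatives of moderate size. A root function $f(w)=w^p$, $0<p<1$, fails this expectation at $w=0$, a value that models with on/off decisions cannot avoid. So one substitutes a smooth function for $f$. The substitute should vanish at $0$, stay increasing and concave, and lie below $f$. Its largest derivative, which occurs at $0$, is limited by the working precision. Subject to all this, it should be as close to $f$ as possible.

The simplest substitute is the \emph{shift} $h(w):=f(w+\lambda)-f(\lambda)$. For the square root, D'Ambrosio, Fampa, Lee and Vigerske \cite{DFLV} proposed instead the function $g$ that equals $f$ beyond a point $\delta>0$ and is a homogeneous cubic before it, with two continuous derivatives at $\delta$. A comparison of $g$ with $h$ is called \emph{fair} when $g'(0)=h'(0)$. Lee and Skipper \cite[Theorems 9 and 10]{LS} proved that $g\le f$ for $p=1/q$ with integer $q\ge2$, and that $h\le g$ in a fair comparison when also $q\le 10{,}000$.

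Xu, Lee and Skipper \cite{XLS} removed the restrictions on $p$, and theirs are the strongest results that we know of on this question. They proved that $g\le f$, and that $g'(0)$ decreases with $\delta$, whenever $f'''$ is decreasing. They also proved that $h\le g$ in a fair comparison, for increasing and strictly concave $f$ with $f'''$ non-negative and decreasing on $(0,2\delta)$. In separate work on Schr\"odinger equations, Bao, Carles, Su and Tang \cite{BCST} used the same construction in arbitrary degree for $w\log w-w$, and Bao, Feng and Ma \cite{BFM} used it for powers.

The inequality $h\le g$ does not say how much is gained, or whether some third function would gain much more. We answer both questions. Under the hypotheses of \cite{XLS}, we show that the cubic satisfies
\[
f(w)-g(w)\le (1-x)^2(1+2x)\,\bigl(f(w)-h(w)\bigr),\qquad x:=w/\delta\in[0,1],
\]
and that the factor cannot be lowered at any $x\in(0,1)$. Under one more sign condition, met by all root functions, the best factor is $(1-x)^3(1+3x)$. These are the case $k=2$ of a theorem for $C^k$ smoothings. For root functions, we then compare $g$ with all functions that vanish at $0$ and obey the same bound on the derivative. Benchmarks of that kind have been studied for convex functions with a bound on curvature (see \cite{SG,XD}).

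In \S\ref{sec:general}, we define the smoothing of order $k$ and show that it inherits the shape of $f$. In \S\ref{sec:lower}, we replace two sufficient conditions of \cite{XLS} by one condition that is necessary and sufficient. In \S\ref{sec:better}, we prove our main result, the sharp comparison with the shift (Theorems \ref{thm:main} and \ref{thm:sharp}), and we compare $g$ with other competitors. In \S\ref{sec:worst}, we show that for root functions the worst-case error of $g$ is within a small, sharp factor of the least possible. In \S\ref{sec:final}, we discuss alternatives and what remains open. Three technical lemmas are in the Appendix. The proofs do not depend on the results of the papers cited above.

\section{General smoothing via a homogeneous polynomial}\label{sec:general}

\subsection{Construction of the smoothing}

Throughout, $f$ is continuous on $[0,U)$, where $0<U\le+\infty$, and $f(0)=0$. We write $\varphi(w):=f(w)/w$ and $y_+:=\max\{y,0\}$. Let $k\ge1$ be an integer, let $0<\delta<U$, and suppose that $f$ is $C^k$ near $\delta$. The \emph{smoothing of order $k$ with knot $\delta$} is the function $g$ that equals $f$ on $[\delta,U)$ and, on $[0,\delta]$, is the unique polynomial of degree at most $k+1$ with
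\[
g(0)=0,\qquad g^{(j)}(\delta)=f^{(j)}(\delta)\quad(0\le j\le k).
\]
The cubic of \cite{DFLV,LS,XLS} is the case $k=2$. Leibniz's rule gives the following description, which appears in \cite[\S2.1]{BCST}.

\begin{prop}\label{prop:taylor}
On $(0,\delta]$, $g(w)/w$ is the Taylor polynomial of degree $k$ of $\varphi$ at $\delta$.
\end{prop}

\subsection{Increasing and concave}

For $m\ge2$, let $\M_m$ be the set of continuous $f$ on $[0,U)$, with $f(0)=0$ and $f\in C^{m-1}(0,U)$, such that
\[
(-1)^{j-1}f^{(j)}\ \text{ is non-negative, non-increasing and convex on $(0,U)$, for } 1\le j\le m-1 .
\]
In the terminology of Williamson \cite{Wil}, $f'$ is $m$-times monotone. For smooth $f$, the condition says that $(-1)^{j-1}f^{(j)}\ge0$ for $1\le j\le m+1$. The sets $\M_2\supset\M_3\supset\cdots$ are convex cones of non-decreasing concave functions, and we denote their intersection by $\M_\infty$. Root functions and $\log(1+w)$ belong to $\M_\infty$. An increasing concave $f$ whose third derivative is non-negative and decreasing on $(0,2\delta)$, as in \cite{XLS}, belongs to $\M_3$ with $U=2\delta$.

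\begin{thm}\label{thm:shape}
If $f\in\M_{k+1}$, then its smoothing $g$ of order $k$ belongs to $\M_{k+1}$, and $g\le f$.
\end{thm}

\begin{proof}
Let $-\eta$ be the right derivative of the convex function $(-1)^{k-1}f^{(k)}$. Then $\eta$ is non-negative and non-increasing. Let $T$ be the Taylor polynomial of degree $k$ of $f$ at $\delta$. Because $f^{(k)}$ is locally absolutely continuous, for $0<w\le\delta$ we have
\[
f(w)=T(w)-(\delta-w)^{k+1}a(w),\qquad a(w):=\frac1{k!}\int_0^1(1-s)^k\,\eta\bigl(\delta-s(\delta-w)\bigr)\,ds .
\]
The function $a$ is non-increasing and is at least $\eta(\delta)/(k+1)!$. As $w\downarrow0$, it tends to $a_0:=T(0)/\delta^{k+1}$. The polynomial $T(w)-(\delta-w)^{k+1}a_0$ meets the conditions defining $g$, so
\[
f(w)-g(w)=(\delta-w)^{k+1}\bigl(a_0-a(w)\bigr)\ge0\qquad(0<w\le\delta).
\]

On $[0,\delta]$, the function $(-1)^{k-1}g^{(k)}$ is affine with slope $-(k+1)!\,a_0\le-\eta(\delta)$, and on $[\delta,U)$ it equals $(-1)^{k-1}f^{(k)}$. So it is non-negative, non-increasing and convex on $(0,U)$. Now descend through $j=k-1,\dots,1$. If $(-1)^jg^{(j+1)}$ is non-negative and non-increasing, then $(-1)^{j-1}g^{(j)}$ is non-increasing and convex; and it is non-negative, because it is so on $[\delta,U)$.
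\end{proof}

\section{Lower bound}\label{sec:lower}

The hypothesis of Theorem \ref{thm:shape} is more than is needed for $g\le f$. The exact condition concerns $\varphi$ rather than $f$. For $k=2$, statements (b) and (c) below are derived in \cite[Theorems 10 and 7]{XLS} from the assumption that $f'''$ is decreasing.

\begin{thm}\label{thm:lower}
Let $f\in C^k(0,U)$, and let $g_\delta$ be its smoothing of order $k$ with knot $\delta$. The following are equivalent:
\begin{itemize}
\item[(a)] $\psi:=(-1)^k\varphi^{(k)}$ is non-increasing on $(0,U)$;
\item[(b)] $g_\delta\le f$ for every $\delta\in(0,U)$;
\item[(c)] $g_\delta'(0)$ is a non-increasing function of $\delta\in(0,U)$.
\end{itemize}
\end{thm}

\begin{proof}
Let $0<w<\delta$. By Proposition \ref{prop:taylor} and Taylor's formula,
\begin{equation}\label{eq:rem}
f(w)-g_\delta(w)=\frac{w}{(k-1)!}\int_w^\delta(t-w)^{k-1}\bigl(\psi(t)-\psi(\delta)\bigr)\,dt .
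\end{equation}
Also, $g_\delta'(0)=\sum_{j=0}^k(-\delta)^j\varphi^{(j)}(\delta)/j!$. The last term is $\delta^k\psi(\delta)/k!$, and the derivative in $\delta$ of the sum of the others is $-\delta^{k-1}\psi(\delta)/(k-1)!$. Hence
\begin{equation}\label{eq:slope}
k!\,\bigl(g_w'(0)-g_\delta'(0)\bigr)=w^k\bigl(\psi(w)-\psi(\delta)\bigr)+k\int_w^\delta t^{k-1}\bigl(\psi(t)-\psi(\delta)\bigr)\,dt .
\end{equation}
So (a) implies (b) and (c). If (a) fails, take $w<w'$ with $\psi(w)<\psi(w')$, and let $\delta$ maximize $\psi$ on $[w,w']$. Then $\delta>w$, and both \eqref{eq:rem} and \eqref{eq:slope} are negative.
\end{proof}

\begin{exa}
Let $f(w):=\sqrt w+\frac12we^{-w}$ on $[0,+\infty)$. From $w-2\le w^2/8$ and $w^{7/2}e^{-w}<4$, we get $f''(w)=-\frac14w^{-3/2}+\frac12(w-2)e^{-w}<0$. Being non-negative and strictly concave, $f$ is increasing. Its third derivative is not decreasing, because $f^{(4)}(6)=e^{-6}-\frac{15}{16}6^{-7/2}>0$. Yet $\varphi(w)=w^{-1/2}+\frac12e^{-w}$ satisfies (a) for every $k$, so smoothings of all orders and with all knots lie below $f$.\hfill$\diamondsuit$
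\end{exa}

\section{Better bound, with a sharp margin}\label{sec:better}

\subsection{Comparison with the shift}

Let $h(w):=f(w+\lambda)-f(\lambda)$, where $\lambda>0$ and $\delta+\lambda<U$. If $f\in\M_{k+1}$ is strictly concave, then $g'(0)\ge f(\delta)/\delta>f'(\delta)$ by Theorem \ref{thm:shape}. A fair $\lambda$ is then less than $\delta$, and $U=2\delta$ leaves enough room. For an integer $r\ge1$, put
\[
\Psi_r(x):=(1-x)^r(1+rx).
\]
On $[0,1]$, this function decreases from $1$ to $0$, and its integral is $2/(r+2)$.

\begin{thm}\label{thm:main}
Let $k\ge1$, let $r\in\{k,k+1\}$, and let $f\in\M_{r+1}$. Let $g$ be the smoothing of order $k$ with knot $\delta$, and let $h$ be a shift with $h'(0)\le g'(0)$. Then
\begin{equation}\label{eq:main}
0\le f(w)-g(w)\le\Psi_r(w/\delta)\,\bigl(f(w)-h(w)\bigr)\qquad(0\le w\le\delta),
\end{equation}
and
\begin{equation}\label{eq:avg}
\int_0^\delta(f-g)\,dw\le\frac2{r+2}\int_0^\delta(f-h)\,dw .
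\end{equation}
\end{thm}

\begin{proof}
The first inequality in \eqref{eq:main} is part of Theorem \ref{thm:shape}. After rescaling $w$, we may take $\delta=1$. Let $E:=f-h$. We will construct a polynomial $P$ with
\[
g-h\ \ge\ P\ \ge\ (1-\Psi_r)E\qquad\text{on }[0,1],
\]
which gives \eqref{eq:main}, because $f-g=E-(g-h)$.

For $1\le j\le r$, the function $(-1)^{j-1}f^{(j)}$ is non-increasing, so
\begin{equation}\label{eq:Esigns}
(-1)^{j-1}E^{(j)}(w)=(-1)^{j-1}\bigl(f^{(j)}(w)-f^{(j)}(w+\lambda)\bigr)\ge0\qquad(0<w\le1).
\end{equation}
In particular, $E$ is non-decreasing from $E(0)=0$. By \eqref{eq:Esigns} for $j<r$, the Taylor polynomial of degree $r-1$ of $E$ at $1$ has the form
\[
T(w)=E(1)-\sum_{i=1}^{r-1}c_i(1-w)^i,\qquad c_i\ge0 .
\]
By \eqref{eq:Esigns} for $j=r$, the remainder is non-positive; that is, $E\le T$ on $[0,1]$.

Let $n:=r+1$, and let $\beta_j(w):=\binom njw^j(1-w)^{n-j}$, $0\le j\le n$, be the Bernstein basis. We have
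\[
\sum_{j=0}^n\beta_j=1,\qquad\beta_0+\beta_1=\Psi_r,\qquad(1-w)^i=\sum_{j=0}^n\frac{\binom{n-j}{i}}{\binom ni}\,\beta_j(w).
\]
The coefficients in the last sum are non-increasing in $j$. Therefore $T=\sum_jt_j\beta_j$ with $t_0\le t_1\le\dots\le t_n$. Define
\[
P:=\sum_{j=2}^nt_j\beta_j .
\]
On $[0,1]$,
\[
P-(1-\Psi_r)T=\sum_{i=0}^1\sum_{j=2}^n(t_j-t_i)\,\beta_i\beta_j\ge0,
\]
and so $P\ge(1-\Psi_r)E$.

Next, consider $F:=g-h-P\in C^r[0,1]$. Because $P(0)=P'(0)=0$, we have $F(0)=0$ and $F'(0)\ge0$. Write $F=(g-f)+(E-T)+(T-P)$. Each summand vanishes at $1$ together with its first $r-1$ derivatives: the first because $r-1\le k$, the second by the choice of $T$, and the third because $(1-w)^r$ divides $\beta_0$ and $\beta_1$. Finally, $g-P$ is a polynomial of degree at most $r+1$ on $[0,1]$, because $k\le r$. So $(-1)^rF^{(r)}(w)$ differs from $(-1)^{r-1}f^{(r)}(w+\lambda)$ by an affine function, and it is convex. By Lemma \ref{lem:rolle} in the Appendix, $F\ge0$. This proves \eqref{eq:main}.

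Because $\Psi_r$ is decreasing and $E$ is non-decreasing, Chebyshev's integral inequality gives $\int_0^1\Psi_rE\le\int_0^1\Psi_r\cdot\int_0^1E$, and \eqref{eq:avg} follows.
\end{proof}

Taking $k=r=2$ gives the inequality displayed in the Introduction; under the hypotheses of \cite{XLS}, then, the cubic has at most half the average error of the shift on $[0,\delta]$. For root functions we may take $r=k+1$.

\begin{cor}\label{cor:roots}
Let $f(w)=w^p$, $0<p<1$, and let $k\ge1$. In a fair comparison, $h\le g\le f$ on $[0,+\infty)$, and
\[
f(w)-g(w)\le\Bigl(1-\frac w\delta\Bigr)^{k+1}\Bigl(1+(k+1)\frac w\delta\Bigr)\bigl(f(w)-h(w)\bigr)\qquad(0\le w\le\delta).
\]
On $[0,\delta]$, the average error of the cubic is at most $2/5$ of that of the shift.
\end{cor}

\subsection{Sharpness}

We now show that both cases of Theorem \ref{thm:main} are best possible, that further sign conditions on $f$ would not improve it, and that with one sign condition fewer even $h\le g$ is lost.

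\begin{thm}\label{thm:sharp}
Let $U=+\infty$ and $\delta=1$, and consider fair comparisons of the smoothing of order $k$ with the shift, for strictly concave $f$ with $f'(0+)=+\infty$.
\begin{itemize}
\item[(a)] Over $f\in\M_{k+1}$, the supremum of $(f-g)(x)/(f-h)(x)$ is $\Psi_k(x)$ for each $x\in(0,1)$, and the constant $2/(k+2)$ in \eqref{eq:avg} is best possible.
\item[(b)] Over $f\in\M_m$, for any $k+2\le m\le\infty$, the supremum is $\Psi_{k+1}(x)$ for each $x\in(0,1)$, and the constant $2/(k+3)$ in \eqref{eq:avg} is best possible.
\item[(c)] For $k\ge2$, there is an $f\in\M_k$, infinitely differentiable near $1$, with $g(x)<h(x)$ for some $x\in(0,1)$.
\end{itemize}
\end{thm}

\begin{proof}
All of the examples come from adding a root function with a very small exponent to a function $v$. Let $v\in C^1[0,+\infty)$ be non-decreasing, concave, and smooth near $1$, with $v(0)=0$. Let $\bar v$ be its smoothing, and suppose that $\kappa:=v'(0)-\bar v'(0)>0$. Fix $c>\kappa/(k+1)$, and let
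\[
f_p(w):=v(w)+cw^p,
\]
with smoothing $g_p$. As $p\downarrow0$, the derivatives of $w^p$ at $1$ tend to those of the constant $1$. So on $[0,1]$, the polynomial $g_p$ tends, coefficient by coefficient, to $\bar v(w)+c\bigl(1-(1-w)^{k+1}\bigr)$. Hence $g_p'(0)\to v'(0)+\sigma$, where $\sigma:=c(k+1)-\kappa>0$.

The function $f_p'$ decreases from $+\infty$ to a limit that is at most $v'(0)$. So for small $p$ there is a unique fair shift $h_p$, and its parameter $\lambda_p$ satisfies
\[
cp\,\lambda_p^{p-1}=g_p'(0)-v'(\lambda_p)\in\bigl[\sigma/2,\ v'(0)+2\sigma\bigr].
\]
Thus $\lambda_p^{1-p}$ lies between two positive constant multiples of $p$. It follows that $\lambda_p\to0$ and $\lambda_p^p\to1$, and so $h_p(x)\to v(x)$ for $0<x\le1$. We conclude that, boundedly on $(0,1]$,
\begin{equation}\label{eq:limits}
(f_p-h_p)(x)\to c,\qquad(f_p-g_p)(x)\to(v-\bar v)(x)+c(1-x)^{k+1}.
\end{equation}
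If $v\in\M_m$, then $f_p\in\M_m$. Letting $c\downarrow\kappa/(k+1)$, we see that the supremum over $\M_m$ is at least
\[
\Theta_v(x):=(1-x)^{k+1}+(k+1)\,\frac{(v-\bar v)(x)}{\kappa},
\]
and that the best constant in \eqref{eq:avg} is at least $\int_0^1\Theta_v$. For $m\ge k+1$ we have $\Theta_v\ge0$. By Theorem \ref{thm:main} and Fatou's lemma, it suffices in (a) and (b) to make $\Theta_v$ converge pointwise to $\Psi_k$ and $\Psi_{k+1}$, respectively.

For (a), take $v(w):=1-(1-w/t)_+^{k+1}\in\M_{k+1}$, with $0<t<1$. Then $\bar v(x)=1-(1-x)^{k+1}$ and $\kappa=(k+1)(1/t-1)$. As $t\uparrow1$,
\[
\Theta_v(x)=(1-x)^{k+1}+\frac{(1-x)^{k+1}-(1-x/t)_+^{k+1}}{1/t-1}\ \to\ (1-x)^{k+1}+(k+1)x(1-x)^k=\Psi_k(x).
\]

For (b), take $v(w):=1-e^{-sw}\in\M_\infty$, with $s>0$. Then $v(w)/w=\int_0^se^{-wy}dy$. By Proposition \ref{prop:taylor} and Lagrange's form of the remainder, there are $\xi,\xi'\in[0,1]$ with
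\[
(v-\bar v)(x)=\frac{x(1-x)^{k+1}}{(k+1)!}\int_0^sy^{k+1}e^{-\xi y}\,dy,\qquad\kappa=\frac1{(k+1)!}\int_0^sy^{k+1}e^{-\xi'y}\,dy .
\]
The ratio of the two integrals lies in $[e^{-s},e^s]$. So, as $s\downarrow0$,
\[
\Theta_v(x)\to(1-x)^{k+1}\bigl(1+(k+1)x\bigr)=\Psi_{k+1}(x).
\]

For (c), take $v(w):=1-(1-w/t)_+^k\in\M_k$, with $\frac{k-1}k<t<\frac k{k+1}$. Then $\kappa=k/t-(k+1)>0$, and by \eqref{eq:limits},
\[
(g_p-h_p)(x)\to(1+c)\bigl(1-(1-x)^{k+1}\bigr)-v(x).
\]
At $c=\kappa/(k+1)$, the right side is $\frac{k(k-1-kt)}{2t^2}x^2+O(x^3)$, which is negative for small $x>0$. Fix such an $x$, then take $c$ slightly larger, and then take $p$ small.
\end{proof}

In (a), we may average $v$ over $t\in(t_0,1)$ against a smooth, compactly supported probability density. This makes $v$ infinitely differentiable, and it replaces $\Theta_v$ by a weighted average with the same limit as $t_0\uparrow1$. So for the cubic, $\Psi_2$ is sharp even among smooth $f$ with $f'''$ positive and decreasing.

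\subsection{Comparison with other smoothings}

The smoothing $g$ dominates many functions besides the shift.

\begin{thm}\label{thm:greatest}
Let $f\in\M_{k+1}$, and let $g$ be its smoothing of order $k$ with knot $\delta$. Suppose that $u\in\M_{k+1}$ satisfies $u\le f$, $u'(0+)\le g'(0)$, and
\begin{equation}\label{eq:alt}
(-1)^j\,\frac{d^j}{dw^j}\,\frac{f(w)-u(w)}{w}\,\bigg|_{w=\delta}\ge0\qquad(1\le j\le k-1).
\end{equation}
Then $u\le g$. Moreover, $g$ itself has these properties, so it is the greatest such function.
\end{thm}

\begin{proof}
The last sentence follows from Theorem \ref{thm:shape} and the definition of $g$. On $[\delta,U)$ we have $u\le f=g$. For the rest, take $\delta=1$. For $0\le j\le k-1$, let $j!\,e_j$ be the left side of \eqref{eq:alt}, so that $e_j\ge0$. The polynomial
\[
P(w):=w\sum_{j=0}^{k-1}e_j\bigl[(1-w)^j-(1-w)^k\bigr]
\]
is non-negative on $[0,1]$, has degree at most $k+1$, and has $P(0)=P'(0)=0$. It agrees with $f-u$, and hence with $g-u$, through order $k-1$ at $1$. Because $u'$ is monotone and bounded, $u\in C^1[0,1]$. So Lemma \ref{lem:rolle} applies to $F:=g-u-P$ with $r=k$, and $g-u\ge P\ge0$.
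\end{proof}

For the cubic, \eqref{eq:alt} is a single condition: the derivative of $(f-u)/w$ at $\delta$ is non-positive. Theorem \ref{thm:greatest} also ranks the different orders.

\begin{cor}\label{cor:chain}
Let $f\in\M_\infty$, and let $g_k$ and $g_{k+1}$ be smoothings of orders $k$ and $k+1$, with knots $\delta_k$ and $\delta_{k+1}$ chosen so that $g_{k+1}'(0)\le g_k'(0)$. Then $g_{k+1}\le g_k$.
\end{cor}

\begin{proof}
Use Leibniz's rule, and then expand $0=f(0)$ about $w$. For each $j\ge0$, there is a $\xi\in(0,w)$ with
\[
\frac{(-1)^jw^{j+1}}{j!}\varphi^{(j)}(w)=\sum_{i=0}^j\frac{(-w)^i}{i!}f^{(i)}(w)=\frac{(-1)^jw^{j+1}}{(j+1)!}f^{(j+1)}(\xi)\ge0 .
\]
By Proposition \ref{prop:taylor}, for $0<w<U$,
\[
\frac{f(w)-g_{k+1}(w)}w=\int_0^{\delta_{k+1}}\frac{(t-w)_+^{k+1}}{(k+1)!}\,(-1)^{k+2}\varphi^{(k+2)}(t)\,dt .
\]
So $u:=g_{k+1}$ satisfies \eqref{eq:alt} at every point, and in particular at $\delta_k$. By Theorem \ref{thm:shape}, $u\in\M_{k+2}$ and $u\le f$. Now apply Theorem \ref{thm:greatest}.
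\end{proof}

\section{Worst-case performance for roots}\label{sec:worst}

In this section, $f(w):=w^p$ with $0<p<1$, and $\alpha:=1-p$. We fix the permitted derivative $L>0$, and we define $\lambda$ by $p\lambda^{p-1}=L$. Let $\|\cdot\|$ be the supremum norm on $[0,+\infty)$. Our benchmark is
\[
\varepsilon^*:=\inf\bigl\{\|f-u\|\ :\ u(0)=0,\ u\text{ is $L$-Lipschitz}\bigr\},
\]
in which $u$ need not be smooth, concave, or below $f$.

\begin{prop}\label{prop:bench}
We have $\varepsilon^*=(1-p)\lambda^p$. The shift with $h'(0)=L$ has $\|f-h\|=\varepsilon^*/(1-p)$.
\end{prop}

\begin{proof}
Every admissible $u$ has $u(w)\le Lw$, and the maximum of $w^p-Lw$ is $(1-p)\lambda^p$, attained at $\lambda$. The function $\min\{Lw,w^p\}$ achieves this error. Finally, $f-h$ increases from $0$ to $\lambda^p$.
\end{proof}

We need an integral formula for the smoothing $g$ of order $k$. Let $C:=\prod_{j=1}^k(1+\alpha/j)$. Applying Taylor's formula to $\varphi(w)=w^{-\alpha}$, we get, for $x:=w/\delta\in(0,1]$,
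\begin{equation}\label{eq:rooterr}
f(w)-g(w)=\alpha Cw\int_w^\delta\Bigl(1-\frac wt\Bigr)^kt^{-\alpha-1}\,dt=\alpha C\delta^p\,x^p\int_x^1(1-s)^ks^{-p}\,ds .
\end{equation}
For fixed $w$, $g(w)\to0$ as $\delta\to\infty$, so the middle expression equals $f(w)$ when its upper limit is $+\infty$. Subtracting, and substituting $t=\delta/s$, we obtain $g'(0)=C\delta^{-\alpha}$ and
\begin{equation}\label{eq:rootg}
g(w)=\alpha\,g'(0)\,w\int_0^1\Bigl(1-\frac{sw}\delta\Bigr)_+^k\,s^{\alpha-1}\,ds\qquad(w\ge0).
\end{equation}
From now on, $g_k$ denotes the smoothing of order $k$ with knot $\delta=(C/L)^{1/\alpha}$, so that $g_k'(0)=L$. By Corollaries \ref{cor:roots} and \ref{cor:chain},
\begin{equation}\label{eq:chain}
f\ge g_1\ge g_2\ge g_3\ge\dots\ge h\qquad\text{on }[0,+\infty).
\end{equation}

Let $H_k:=\sum_{j=1}^k1/j$, let $\gamma$ be Euler's constant, and put
\[
\rho_k:=e^{1+H_k}\max_{0<x\le1}\ x\int_x^1\frac{(1-s)^k}s\,ds,\qquad\rho_\infty:=e^{1+\gamma}\max_{y>0}\ y\int_y^\infty\frac{e^{-s}}s\,ds .
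\]

\begin{thm}\label{thm:worst}
For all $k\ge1$, $0<p<1$ and $L>0$,
\[
\frac{\|f-g_k\|}{\varepsilon^*}\ \le\ 1+(\rho_k-1)\,p\,e^{-3(1-p)/5}\ <\ 1+(\rho_k-1)\,p .
\]
The left side does not depend on $L$, and it tends to $\rho_k$ as $p\uparrow1$. So $\rho_k$ cannot be replaced by a smaller number.
\end{thm}

\begin{proof}
We compare the normalized error with its limit as $p\uparrow1$. Rescaling $w$ by $\lambda$ and function values by $\lambda^p$ does not change the ratio. So we may assume that $\lambda=1$; then $L=p$, $\varepsilon^*=\alpha$ and $\delta=(C/p)^{1/\alpha}$. Let $G(y):=1-(1-y)_+^k$, and for $w>0$ define
\[
A_\alpha(w):=\int_0^{\log w}e^y\,\frac{1-e^{-\alpha y}}\alpha\,dy,\qquad B_\alpha(w):=w\int_0^1G\Bigl(\frac{sw}\delta\Bigr)s^{\alpha-1}\,ds .
\]
Direct integration gives $w^p-pw=\alpha\bigl(1-pA_\alpha(w)\bigr)$, and \eqref{eq:rootg} gives $pw-g_k(w)=\alpha pB_\alpha(w)$. Hence
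\begin{equation}\label{eq:AB}
\frac{f(w)-g_k(w)}{\varepsilon^*}=1+p\bigl(B_\alpha(w)-A_\alpha(w)\bigr).
\end{equation}

As $\alpha\downarrow0$, we have $\delta\to\Delta:=e^{1+H_k}$. By dominated convergence (note that $G(y)\le ky$), $A_\alpha$ and $B_\alpha$ tend pointwise to
\[
A_0(w):=\int_0^{\log w}ye^y\,dy=w\log w-w+1,\qquad B_0(w):=wJ(w/\Delta),
\]
where $J(x):=\int_0^1G(sx)\,ds/s=\int_0^xG(s)\,ds/s$. Because $J(1)=H_k$, we have
\[
J(x)=H_k+\log x+\int_x^\infty\frac{(1-s)_+^k}s\,ds .
\]
Therefore $1+B_0(w)-A_0(w)=w\int_{w/\Delta}^\infty(1-s)_+^k\,ds/s$, and
\begin{equation}\label{eq:rho}
\max_{w>0}\bigl(B_0(w)-A_0(w)\bigr)=\rho_k-1 .
\end{equation}
Taking $w=1$ shows that $\rho_k>1$. Evaluating \eqref{eq:AB} at a maximizer of \eqref{eq:rho} shows that
\begin{equation}\label{eq:liminf}
\liminf_{p\uparrow1}\ \|f-g_k\|/\varepsilon^*\ge\rho_k .
\end{equation}

Now fix $p$, and let $w^*=\delta x$ maximize $f-g_k$. By \eqref{eq:rooterr}, $0<x<1$. We claim that $0\le\log w^*\le8/5$. Because $g_k$ is concave, $f'(w^*)=g_k'(w^*)\le p=f'(1)$, so $w^*\ge1$. Setting the derivative of the last expression in \eqref{eq:rooterr} to zero gives
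\[
(1-x)^k=p\,x^{p-1}\int_x^1(1-s)^ks^{-p}\,ds\le\frac px\cdot\frac{(1-x)^{k+1}}{k+1},
\]
and so $x\le p/(k+1)$. Using $\log C\le\alpha H_k$ and $-p\log p\le\alpha$, we get
\[
\log w^*\le\frac{\log C}\alpha-\frac{p\log p}\alpha-\log(k+1)\le H_k+1-\log(k+1)<1+\gamma<\frac85 .
\]
This proves the claim.

Let $\theta:=e^{-3\alpha/5}$. Lemmas \ref{lem:A} and \ref{lem:B} in the Appendix show that $A_\alpha(w^*)\ge\theta A_0(w^*)$ and $B_\alpha(w^*)\le\theta B_0(w^*)$. By \eqref{eq:AB} and \eqref{eq:rho},
\[
\frac{\|f-g_k\|}{\varepsilon^*}\le1+p\,\theta\bigl(B_0(w^*)-A_0(w^*)\bigr)\le1+p\,\theta\,(\rho_k-1).
\]
Together with \eqref{eq:liminf}, this also gives the limit as $p\uparrow1$.
\end{proof}

\begin{cor}\label{cor:num}
The sequence $\rho_k$ is non-decreasing, with limit $\rho_\infty$. We have $1.255<\rho_2<1.256$ and $1.361<\rho_\infty<1.364$. In particular, for all $0<p<1$,
\[
\|f-g_2\|<(1+0.256\,p)\,\varepsilon^*,\qquad\text{and}\qquad\|f-g_k\|<(1+0.364\,p)\,\varepsilon^*\quad\text{for every }k .
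\]
\end{cor}

\begin{proof}
By \eqref{eq:chain}, $\|f-g_k\|\le\|f-g_{k+1}\|$. Dividing by $\varepsilon^*$ and letting $p\uparrow1$ gives $\rho_k\le\rho_{k+1}$. With $y=kx$,
\[
\rho_k=\frac{e^{1+H_k}}k\,\max_{y>0}\ y\int_y^\infty\frac{(1-s/k)_+^k}s\,ds .
\]
Here $e^{H_k}/k\to e^\gamma$, and $(1-s/k)_+^k$ tends to $e^{-s}$ from below. So $\rho_k\to\rho_\infty$.

For $k=2$, let $I(x):=\int_x^1(1-s)^2\,ds/s=-\log x-\frac32+2x-\frac12x^2$. The derivative of $xI(x)$ is $I(x)-(1-x)^2$. It decreases on $(0,\frac13)$ and then increases to $0$, so it has one zero $x_*$ in $(0,1)$. Evaluating it at $0.1390$ and $0.1391$ places $x_*$ between these numbers, and $\rho_2=e^{5/2}x_*(1-x_*)^2$.

Likewise, the derivative of $y\int_y^\infty e^{-s}\,ds/s$ is
\[
-\gamma-\log y+\sum_{n\ge1}\frac{(-1)^{n-1}y^n}{n\cdot n!}-e^{-y}.
\]
It decreases on $(0,1)$ and then increases to $0$. Its one zero $y_*$ lies between $0.434$ and $0.435$, and $\rho_\infty=e^{1+\gamma}y_*e^{-y_*}$. The stated bounds follow.
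\end{proof}

For the square root, Theorem \ref{thm:worst} puts the worst-case error of the cubic within $10\%$ of $\varepsilon^*$, while that of the shift is $2\varepsilon^*$. As $p\uparrow1$, the cubic stays within $25.6\%$ of $\varepsilon^*$, while the factor for the shift is unbounded.

\section{Alternatives and open questions}\label{sec:final}

\subsection{Alternatives}

By \eqref{eq:chain}, among the smoothings $g_k$ of a root function, it is best to use the lowest order that the solver allows. For a solver that needs two derivatives, this is the cubic.

Another simple substitute for $w^p$ is $u(w):=w(w+\mu)^{p-1}$, where $\mu^{p-1}=L$. It belongs to $\M_\infty$, because $u'(w)=p(w+\mu)^{p-1}+\alpha\mu(w+\mu)^{p-2}$. The function $(f-u)/w=w^{p-1}-(w+\mu)^{p-1}$ is positive, and its derivatives alternate in sign. So $u\le g_k$ for every $k$, by Theorem \ref{thm:greatest}.

One advantage of the shift is that it is not defined piecewise. That advantage can be kept at little cost. Since $C\sim k^\alpha/\Gamma(1+\alpha)$ as $k\to\infty$, the knot of $g_k$ satisfies $k/\delta\to\tau:=\bigl(L\,\Gamma(1+\alpha)\bigr)^{1/\alpha}$. By \eqref{eq:rootg} and \eqref{eq:chain}, $g_k$ decreases to the entire function
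\[
g_\infty(w):=\alpha Lw\int_0^1e^{-\tau sw}s^{\alpha-1}\,ds .
\]
It has $g_\infty'(0)=L$. As a pointwise limit, it is non-decreasing and concave on $[0,+\infty)$, it lies between $h$ and $f$, and it satisfies $\|f-g_\infty\|\le(1+0.364\,p)\,\varepsilon^*$.

\subsection{Open questions}

\begin{itemize}
\item The factor $\Psi_{k+1}$ is sharp over $\M_\infty$, but our extremal examples are not pure root functions. We have not determined the best pointwise factor over root functions alone.
\item Theorem \ref{thm:worst} identifies the supremum over $p$ of $\|f-g_k\|/\varepsilon^*$ as its limit at $p=1$. We have not shown that this ratio is increasing in $p$.
\end{itemize}

\section*{Appendix}

The first lemma is a form of the classical sign rule for the error of Hermite interpolation. The same kind of argument, with different nodes, is used in \cite[Theorem 10]{XLS} to prove $g\le f$.

\begin{lem}\label{lem:rolle}
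Let $r\ge1$ and $F\in C^1[0,1]\cap C^r(0,1]$. Suppose that $F(0)=0$, that $F'(0)\ge0$, that $F^{(i)}(1)=0$ for $0\le i\le r-1$, and that $(-1)^rF^{(r)}$ is convex on $(0,1]$. Then $F\ge0$ on $[0,1]$.
\end{lem}

\begin{proof}
Subtracting the non-negative polynomial $F'(0)\,w(1-w)^r$, of degree at most $r+1$, preserves the hypotheses. So we may assume that $F'(0)=0$. Suppose that $F(w_0)<0$, and choose $K>0$ so that
\[
\Phi(w):=F(w)+Kw^2(1-w)^r
\]
vanishes at $w_0$. Then $\Phi'$ vanishes at $0$ and, by Rolle's theorem, at two points of $(0,1)$. If $1\le i\le r-1$ and $\Phi^{(i)}$ has three distinct zeros in $[0,1)$, then, because also $\Phi^{(i)}(1)=0$, the function $\Phi^{(i+1)}$ has three distinct zeros in $(0,1)$. So $\Phi^{(r)}$ has three distinct zeros, which lie in $(0,1)$ if $r\ge2$ and in $[0,1)$ if $r=1$.

But $(-1)^r\Phi^{(r)}$ is a convex function plus a quadratic with positive leading coefficient. So it is strictly convex on $(0,1]$, and on $[0,1]$ if $r=1$. It therefore has at most two zeros there, a contradiction.
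\end{proof}

The other two lemmas use the notation of the proof of Theorem \ref{thm:worst}.

\begin{lem}\label{lem:A}
If $0\le\log w\le8/5$, then $A_\alpha(w)\ge e^{-3\alpha/5}A_0(w)$.
\end{lem}

\begin{proof}
Both sides vanish at $w=1$, so let $z:=\log w>0$. For $t>0$ we have $(1-e^{-t})/t\ge e^{-t/2}$. With Jensen's inequality, this gives
\[
A_\alpha(w)\ge\int_0^zye^y\,e^{-\alpha y/2}\,dy\ge A_0(w)\,e^{-\alpha m(z)/2},
\]
where
\[
m(z):=\frac{\int_0^zy^2e^y\,dy}{\int_0^zye^y\,dy}=\frac{(z^2-2z+2)e^z-2}{(z-1)e^z+1}.
\]
As the mean of $y$ over $[0,z]$ for a fixed weight, $m(z)$ is increasing in $z$. The inequality $m(8/5)\le6/5$ is equivalent to $e^{8/5}\le5$, which is true.
\end{proof}

\begin{lem}\label{lem:B}
For all $w>0$, we have $B_\alpha(w)\le e^{-3\alpha/5}B_0(w)$.
\end{lem}

\begin{proof}
The function $G$ is concave and non-decreasing on $[0,+\infty)$ and vanishes at $0$, and so the same is true of $J$. Hence $s^\alpha G(sy)\le G(s^{1+\alpha}y)$ for $0\le s\le1$, and $J(cy)\le\max\{1,c\}J(y)$ for $c>0$. It follows that
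\[
B_\alpha(w)\le w\int_0^1G\Bigl(\frac{s^{1+\alpha}w}\delta\Bigr)\frac{ds}s=\frac{wJ(w/\delta)}{1+\alpha}\le\frac{\max\{1,\Delta/\delta\}}{1+\alpha}\,B_0(w).
\]
If $\Delta\le\delta$, we are done, because $\log(1+\alpha)\ge\alpha\log2\ge3\alpha/5$. In any case,
\begin{align*}
\log\frac\Delta\delta&=\Bigl[2-\frac1\alpha\log\frac{1+\alpha}{1-\alpha}\Bigr]+\sum_{j=2}^k\Bigl[\frac1j-\frac1\alpha\log\Bigl(1+\frac\alpha j\Bigr)\Bigr]\\
&\le-\frac{2\alpha^2}3+\frac\alpha2\sum_{j\ge2}\frac1{j^2}\ \le\ \frac\alpha3-\frac{2\alpha^2}3 .
\end{align*}
Because $\log(1+\alpha)\ge\alpha-\alpha^2/2$, we obtain $\log(\Delta/\delta)-\log(1+\alpha)\le-2\alpha/3\le-3\alpha/5$, which settles the case $\Delta>\delta$.
\end{proof}

\end{document}
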